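\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A nonsmooth split gives the Difference-of-Convex algorithm\\ the optimal second-order rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On general nonconvex objectives, the known guarantees for the Difference-of-Convex algorithm (DCA) require of order $\eps^{-2}$ iterations to reach gradient norm $\eps$. Tuning the split of the objective has so far improved the constant. We show that it can improve the exponent.

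For every lower bounded objective with Lipschitz Hessian, every accuracy and every bounded set of starting points, we construct one fixed split on which DCA needs only $\mathcal O(\eps^{-3/2})$ iterations. This is the rate of the cubically regularized Newton method, and it holds with no dependence on the dimension. The algorithm is unchanged, apart from a first-order rule for breaking ties between subgradients.

We then prove that no split has a better worst-case order, even if one term may be hypoconvex, and obtain matching bounds for every concave modulus of continuity of the Hessian. Both terms of our split are nonsmooth although the objective is smooth. For convex splits this is unavoidable.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:DC}\tag{DC}
\minimize_{x\in\R^d}\ F(x)=f_1(x)-f_2(x),
\end{equation}
where the smooth, lower bounded objective $F$ is given and the split $(f_1,f_2)$ is ours to choose.

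The Difference-of-Convex algorithm (DCA) repeatedly linearizes $f_2$ and minimizes the resulting model \cite{PL97}. Its speed depends on the split, and finding a good one is a long-standing issue of DC programming \cite{LP24}. Undominated splits are studied in \cite{BL04,AH18}, and \cite{Niu26} compares smooth splits through the Hessian metric of $f_1$.

When at least one term is smooth, the smallest squared residual after $N$ iterations is $\mathcal O(1/N)$, with sharp constants found in \cite{AKZ24}. Rotaru, Patrinos and Glineur \cite{RPG24} extended this analysis to a hypoconvex term and asked which split has the best rate. Their later work \cite{RPG25} improves the constant by moving a quadratic between the terms. For a prescribed split the order is that of steepest descent \cite{GT26}, and it remains so for boosted and quasi-Newton variants \cite{An26}. By contrast, cubically regularized Newton reaches gradient norm $\eps$ in $\mathcal O(\eps^{-3/2})$ iterations when the Hessian is Lipschitz \cite{NP06}, which is optimal among dimension-free guarantees \cite{CDHS20}. To our knowledge, no published split gives DCA an exponent below $2$ on this class.

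In this work we answer the question of \cite{RPG24} over \emph{all} splits, in the worst case and up to absolute constants. The answer lies in the case (NS) where both terms are nonsmooth. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:upper} constructs a fixed split on which DCA has the complexity of regularized Newton methods. For a Lipschitz Hessian, the rate for the squared gradient norm improves from $\mathcal O(N^{-1})$ to $\mathcal O(N^{-4/3})$. One split serves all starting points in a bounded set, and the bound involves neither the dimension nor a Lipschitz constant of the gradient.
\item Theorem~\ref{thm:lower} gives a matching lower bound for all splits, including the hypoconvex ones of \cite{RPG24}, and for all choices of subgradients. Oracle lower bounds do not imply it, since a split may be designed with full knowledge of $F$.
\item As a complement, Proposition~\ref{prop:kinks} shows that a convex split with this rate must have kinks of size at least of order $\sqrt\eps$. The rate is therefore out of reach for convex splits in the smooth case (S).
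\end{itemize}

\section{Theoretical background}

\begin{definition}
A function $f:\R^d\to\R$ belongs to $\mathcal F_{\mu,\infty}$ if $f-\frac\mu2\|\cdot\|^2$ is convex. We then set $\partial f(x):=\partial(f-\frac\mu2\|\cdot\|^2)(x)+\mu x$. A \emph{split} of $F$ is a pair $f_1\in\mathcal F_{\mu_1,\infty}$, $f_2\in\mathcal F_{\mu_2,\infty}$ with $F=f_1-f_2$ and $\mu_1+\mu_2\ge0$. It is \emph{convex} if both terms are convex.
\end{definition}

\begin{assumption}[Objective]\label{ass}
The function $F\in\mathcal C^2(\R^d)$ has $F^*:=\inf F>-\infty$ and satisfies
\[
\|\nabla^2F(x)-\nabla^2F(y)\|\le\omega(\|x-y\|)\qquad(x\ne y),
\]
where $\omega:(0,\infty)\to(0,\infty)$ is nondecreasing and $\omega(t)/t$ is nonincreasing.
\end{assumption}

This covers every concave modulus. The map $r\mapsto r\omega(r)$ is an increasing bijection of $(0,\infty)$, so we may define $r_\eps$ by
\[
r_\eps\,\omega(r_\eps)=\eps .
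\]
Since $\omega$ is nondecreasing, $r_\eps\le r_{\lambda\eps}\le\lambda r_\eps$ for $\lambda\ge1$.

\medskip\noindent\textbf{DCA iteration.}
\begin{equation}\label{eq:DCA}\tag{DCA}
g_2\in\partial f_2(x),\qquad x^+\in\argmin_{z\in\R^d}\{f_1(z)-\ip{g_2}{z}\}.
\end{equation}
Optimality gives $g_2\in\partial f_1(x^+)=\nabla F(x^+)+\partial f_2(x^+)$. The subdifferentials of two nonsmooth terms may intersect at points that are far from stationary. We therefore measure progress by $\|\nabla F\|$, which does not depend on the split.

Our upper bound uses the following selection:
\begin{equation}\label{eq:sel}\tag{Sel}
g_2\text{ is an extreme point of }\partial f_2(x)\text{ that minimizes }\ip{\nabla F(x)}{\cdot}\text{ on }\partial f_2(x).
\end{equation}
It makes the linearization of $f_2$ exact to first order in the direction $-\nabla F(x)$. For a maximum of finitely many smooth pieces, it amounts to comparing one inner product per active piece. Choosing among subgradients is an old idea, used in the complete DCA \cite{PL97} and in \cite{PRA17} to improve the quality of limit points. Those methods compare the outcomes of several subproblems, whereas here one subproblem is solved per iteration.

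\begin{proposition}[One iteration for an arbitrary split]\label{prop:step}
Let $\delta:=F(x)-F(x^+)$, $x_t:=x+t(x^+-x)$ and $\psi(t):=F(x_t)$.
\begin{enumerate}
\item[(i)] For a convex split, $\psi$ is nonincreasing on $[0,1]$ and $\delta\ge f_2(x^+)-f_2(x)-\ip{g_2}{x^+-x}$.
\item[(ii)] For any split, there is $\gamma\in\R$ such that $\delta\ge\int_0^1\min\{t,1-t\}\,|\psi''(t)-\gamma|\,dt$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\ell:=\|x^+-x\|$. Take $\mu=0$ for a convex split and $\mu=\mu_1$ otherwise. The functions
\begin{align*}
A_1(t)&:=f_1(x_t)-f_1(x^+)-\ip{g_2}{x_t-x^+}-\tfrac\mu2\ell^2(1-t)^2,\\
A_2(t)&:=f_2(x_t)-f_2(x)-\ip{g_2}{x_t-x}+\tfrac\mu2\ell^2t^2
\end{align*}
are convex and nonnegative, with $A_1(1)=A_2(0)=0$. Hence $A_1$ is nonincreasing and $A_2$ is nondecreasing on $[0,1]$. Moreover,
\[
\psi(t)-\psi(0)=A_1(t)-A_1(0)-A_2(t)-\mu\ell^2t(1-t),
\]
so $\delta=A_1(0)+A_2(1)$. This proves (i). The second derivatives $A_1'',A_2''$ are nonnegative measures on $(0,1)$ whose difference has density $\psi''-2\mu\ell^2$. Part (ii) follows from $A_1(0)\ge\int t\,A_1''(dt)$ and $A_2(1)\ge\int(1-t)\,A_2''(dt)$.
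\end{proof}

\noindent\textbf{Notation:} Iterates are written $x^k$, and $\Delta:=F(x^0)-F^*$. Matrix norms are operator norms. A symmetric matrix is decomposed as $H=H^+-H^-$, where $H^\pm\succeq0$ are its spectral positive and negative parts. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

\section{Rates for the nonsmooth case (NS)}

\begin{theorem}[A fast split]\label{thm:upper}
Let $F$ satisfy Assumption~\ref{ass}, let $\eps>0$, and let $X\subset\R^d$ be nonempty and bounded. There is a split of $F$ into strongly convex functions, with $f_2$ a maximum of finitely many convex polynomials of degree six, for which the following holds. For every $x^0\in X$, every run of \eqref{eq:DCA} obeying \eqref{eq:sel} reaches $\|\nabla F(x^k)\|\le\eps$ at some iteration
\[
k\lesssim1+\frac{F(x^0)-F^*}{\eps\,r_\eps}.
\]
\end{theorem}

\begin{theorem}[No split is faster]\label{thm:lower}
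Let $d\ge1$, let $\omega$ be as in Assumption~\ref{ass}, and let $\eps,D>0$ be such that $D/(\eps r_\eps)$ exceeds a suitable absolute constant. There are a function $F$ satisfying Assumption~\ref{ass} and a point $x^0$ with $F(x^0)-F^*\le D$ such that, for every split of $F$ and every run of \eqref{eq:DCA} from $x^0$,
\[
\|\nabla F(x^k)\|\le\eps\quad\Longrightarrow\quad k\gtrsim\frac{D}{\eps\,r_\eps}.
\]
\end{theorem}

Both proofs are given in Section~\ref{sec:proofs}. Table~\ref{tab} lists the main special cases. Its first row has the familiar order of \cite{AKZ24,RPG24}. The other two are the rates of regularized Newton methods \cite{NP06,GN17}.

\begin{table}[ht]
\centering
\caption{Worst-case number of DCA iterations under the best split, up to absolute constants.}
\label{tab}
\begin{tabular}{lll}
\toprule
Hessian of $F$ & $\omega(t)$ & Iterations\\
\midrule
Bounded oscillation & $M$ & $M\Delta\,\eps^{-2}$\\
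H\"older, $0<\nu<1$ & $Mt^\nu$ & $M^{1/(1+\nu)}\Delta\,\eps^{-(2+\nu)/(1+\nu)}$\\
Lipschitz & $Mt$ & $M^{1/2}\Delta\,\eps^{-3/2}$\\
\bottomrule
\end{tabular}
\end{table}

Solving the last row for $\eps$ gives a rate in terms of the number of iterations.

\begin{corollary}[Sublinear rate]
Let $F$ be lower bounded with $M$-Lipschitz Hessian, and let $X$ be a bounded set on which $F-F^*\le D$, where $M,D>0$. For every $N$ larger than an absolute constant, there is a convex split such that all runs of \eqref{eq:DCA} from $X$ obeying \eqref{eq:sel} satisfy
\[
\min_{0\le k\le N}\|\nabla F(x^k)\|^2\lesssim M^{2/3}\Big(\frac DN\Big)^{4/3}.
\]
\end{corollary}

\begin{remark}
These results count iterations with exactly solved subproblems. The split depends on $F$, $\eps$ and $X$. It uses gradients and Hessians of $F$ throughout a ball and may have exponentially many pieces. Thus we determine what the choice of split can achieve, but make no claim about the cost of computing it.
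\end{remark}

\section{Proofs}\label{sec:proofs}

The split is a maximum of local convexifiers, one for each point of a finite set of centers. A large polyhedral term confines each iteration to the cell of one center, and \eqref{eq:sel} decides which cell comes next. The difficulty is that the iterates could cross many cells while hardly moving. We prevent this by giving priority to centers with a small gradient. Differences between nearby centers are then directions of small curvature, and each obstructed iteration can be charged to a potential.

\subsection{Construction of the split}

For $r>0$, replace $F$ by $F(r\,\cdot)/(r^2\omega(r))$. This rescaling preserves \eqref{eq:DCA} and \eqref{eq:sel}. Since $\omega(rt)\le\max\{1,t\}\,\omega(r)$, the rescaled function satisfies
\begin{equation}\label{eq:H}
\|\nabla^2F(x)-\nabla^2F(y)\|\le\max\{1,\|x-y\|\}.
\end{equation}
We assume \eqref{eq:H} until the end of Section~\ref{sec:upperproof}, where $r$ is chosen. Fix an integer $\bar N\ge1$, also chosen there. Let $\bar\Delta:=1+\sup_XF-F^*$, and let $B$ be a closed ball containing all points within distance $\sqrt{\bar N\bar\Delta}+\bar\Delta$ of $X$.

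\medskip\noindent\textbf{Centers.} Define
\[
\rho(z):=\max\{1,\|\nabla F(z)\|^{1/2}\}.
\]
The square root of the gradient norm is the scale used in gradient-regularized Newton methods \cite{Mis23,DN24}. We use it in a Vitali-type greedy covering. Put $Z_0:=B$. As long as $Z_{i-1}\neq\emptyset$, choose $c_i\in\argmin_{Z_{i-1}}\rho$ and set
\[
Z_i:=\{z\in Z_{i-1}:\|z-c_i\|\ge\rho(z)\}.
\]
The sets $Z_i$ are compact and the chosen points are $1$-separated. The procedure therefore stops with a finite set $\mathcal C$ of centers. For $c\in\mathcal C$, write
\[
H_c:=\nabla^2F(c),\qquad\sigma_c(x):=\big(\rho(c)^2+\|x-c\|^2\big)^{1/2}.
\]
The function $\sigma_c$ is $1$-Lipschitz and at least $1$. By \eqref{eq:H}, $\|\nabla^2F(x)-H_c\|\le\sigma_c(x)$.

\begin{lemma}[Geometry of the centers]\label{lem:centers}\leavevmode
\begin{enumerate}
\item[(i)] Distinct centers $c,j$ satisfy $\|j-c\|\ge1$ and $\|H_c(j-c)\|\le3\|j-c\|^2$.
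\item[(ii)] If $c\in\mathcal C$ and $\|x-c\|\le\operatorname{dist}(x,\mathcal C)+1$, then $\sigma_c(x)\le4(\rho(z)+\|x-z\|)$ for all $z\in B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The values $\rho(c_i)$ are nondecreasing, so distinct centers satisfy
\begin{equation}\label{eq:sep}
\|j-c\|\ge\max\{\rho(c),\rho(j)\}\ge1.
\end{equation}
Thus $\nabla F(c)$ and $\nabla F(j)$ have norm at most $\|j-c\|^2$. By \eqref{eq:H}, so does $\nabla F(j)-\nabla F(c)-H_c(j-c)$. This proves (i).

For (ii), let $t:=\rho(z)+\|x-z\|\ge1$, and let $i$ be the first index with $z\notin Z_i$. Then $\|z-c_i\|<\rho(z)$ and $\rho(c_i)\le\rho(z)$. Hence $\|x-c_i\|\le t$ and $\|x-c\|\le2t$. If $c=c_i$, then $\rho(c)\le t$. Otherwise \eqref{eq:sep} gives $\rho(c)\le\|c-c_i\|\le3t$. In both cases $\sigma_c(x)\le4t$.
\end{proof}

\noindent\textbf{Pieces.} For $c\in\mathcal C$, let
\[
q_c(x):=\tfrac12\ip{H_c^-(x-c)}{x-c}+\tfrac13\sigma_c(x)^6 .
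\]
The Hessian of the last term is $2\sigma_c^4I+8\sigma_c^2(x-c)(x-c)^\top$. Therefore, on all of $\R^d$,
\begin{equation}\label{eq:hess}
2\sigma_c^4I\preceq\nabla^2q_c-H_c^-\preceq10\sigma_c^4I,\qquad
\nabla^2(F+q_c)\succeq H_c^++(2\sigma_c^4-\sigma_c)I\succeq I .
\end{equation}
Let $R\ge1$ bound the diameter of $B$ and the values on $B$ of $\|\nabla F\|$, $\|\nabla^2F\|$, $q_c$ and $\|\nabla q_c\|$, for all $c\in\mathcal C$. Set $K:=20\bar NR^2$ and define
\begin{equation}\label{eq:split}
\varphi_c(x):=q_c(x)+K\big(\ip cx-\tfrac12\|c\|^2\big),\qquad
f_2:=\max_{c\in\mathcal C}\varphi_c,\qquad f_1:=F+f_2 .
\end{equation}
By \eqref{eq:hess}, both $f_2$ and $f_1=\max_c(F+\varphi_c)$ are strongly convex. In particular, all iterations are well defined.

Call $j\in\mathcal C$ \emph{active} at $x$ if $\varphi_j(x)=f_2(x)$. The set $\partial f_2(x)$ is the convex hull of the gradients of the active pieces, so \eqref{eq:sel} selects one of these gradients. The affine terms in \eqref{eq:split} form the classical lifting of a Voronoi diagram \cite{ES86}. Indeed, $\varphi_c(x)=\frac K2\|x\|^2+q_c(x)-\frac K2\|x-c\|^2$ and $0\le q_c\le R$ on $B$. Hence, if $j$ is active at $x\in B$, then
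\begin{equation}\label{eq:vor}
\|x-j\|^2\le\|x-c\|^2+2R/K\qquad\text{for all }c\in\mathcal C.
\end{equation}
Thus Lemma~\ref{lem:centers}(ii) applies to every center that is active at a point of $B$.

\subsection{Analysis of the iterations}

Consider one of the first $\bar N$ iterations $x\to x^+$ of a run from $x^0\in X$ obeying \eqref{eq:sel}. Let $c$ and $c^+$ be the centers selected at $x$ and $x^+$. We write
\[
p:=x^+-x,\quad\delta:=F(x)-F(x^+),\quad G:=\nabla F(x),\quad G^+:=\nabla F(x^+),\quad\sigma:=\max_{[x,x^+]}\sigma_c .
\]
With $x_t=x+tp$, Proposition~\ref{prop:step}(i) and \eqref{eq:hess} give
\[
\delta\ge\varphi_c(x^+)-\varphi_c(x)-\ip{\nabla\varphi_c(x)}p\ge2\|p\|^2\int_0^1(1-t)\,\sigma_c(x_t)^4\,dt .
\]
The function $t\mapsto\sigma_c(x_t)^2$ is a polynomial of degree at most two, and all norms on the space of such polynomials are equivalent. Using also $\sigma_c\ge1$, we obtain
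\begin{equation}\label{eq:dec}
\|p\|^2\le\delta,\qquad\sigma^2\|p\|\lesssim\sqrt\delta .
\end{equation}
Consequently $\|x^k-x^0\|\le\sqrt{k\Delta}$. Hence $B$ contains the ball of radius $\bar\Delta$ around each of $x^0,\dots,x^{\bar N}$.

We measure the effect of changing the center by the \emph{switching gain}
\[
a:=\tfrac1K\ip{G^+}{\nabla\varphi_c(x^+)-\nabla\varphi_{c^+}(x^+)}.
\]

\begin{lemma}[One-step estimate]\label{lem:one}
The center $c$ is active at $x^+$, the gain $a$ is nonnegative, and
\begin{equation}\label{eq:one}
\|G^++H_c^-p\|\lesssim\sigma a+\sigma^2\sqrt\delta .
\end{equation}
\end{lemma}
\begin{proof}
By optimality of $x^+$, there are weights $\theta_j\ge0$ with sum $1$, supported on the centers active at $x^+$, such that $\nabla\varphi_c(x)=G^++\sum_j\theta_j\nabla\varphi_j(x^+)$. Define
\[
b_j:=\tfrac1K\big(\nabla\varphi_j(x^+)-\nabla\varphi_c(x^+)\big),\qquad
n:=K\sum_{j\ne c}\theta_jb_j,\qquad
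e:=\nabla q_c(x^+)-\nabla q_c(x)-H_c^-p .
\]
Then $\|b_j-(j-c)\|\le2R/K$, and $\|e\|\le10\sigma^4\|p\|$ by \eqref{eq:hess}. The optimality condition becomes
\begin{equation}\label{eq:kkt}
-G^+=n+H_c^-p+e .
\end{equation}

Let $u:=x^+-c$, and let $j\ne c$ be active at $x^+$. By \eqref{eq:vor},
\[
\ip{j-c}u=\tfrac12\big(\|j-c\|^2+\|x^+-c\|^2-\|x^+-j\|^2\big)\ge\tfrac12\|j-c\|^2-R/K .
\]
Lemma~\ref{lem:centers}(i) and $K\ge20R^2$ now give
\[
\ip{b_j}u\ge\tfrac14\|j-c\|^2\ge\tfrac14,\qquad\|H_cb_j\|\le4\|j-c\|^2\le16\ip{b_j}u .
\]
Summing with weights $K\theta_j$ yields
\begin{equation}\label{eq:normal}
K\sum_{j\ne c}\theta_j\le4\ip nu\le4\sigma\|n\|,\qquad\|H_cn\|\le16\ip nu\le16\sigma\|n\| .
\end{equation}
Since $n=-G^+-\nabla q_c(x^+)+\nabla q_c(x)$ has norm at most $3R$, we have $4\ip nu\le12R^2<K$. Thus $\theta_c>0$, and $c$ is active at $x^+$.

By \eqref{eq:sel}, $a$ is the maximum of $\ip{-G^+}{b_j}$ over the centers $j$ active at $x^+$. As $b_c=0$, it is nonnegative. The first part of \eqref{eq:normal} therefore gives $\ip{-G^+}n\le4\sigma a\|n\|$. On the other hand, \eqref{eq:kkt}, the inequality $\|H_c^-n\|\le\|H_cn\|$ and the second part of \eqref{eq:normal} give
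\[
\ip{-G^+}n\ge\|n\|^2-16\sigma\|p\|\,\|n\|-\|e\|\,\|n\| .
\]
Hence $\|n\|\le4\sigma a+26\sigma^4\|p\|$, which also holds if $n=0$. Finally, $\|G^++H_c^-p\|\le\|n\|+\|e\|$, and \eqref{eq:dec} gives \eqref{eq:one}.
\end{proof}

Let $a_k$ and $\delta_k$ be the gain and the decrease in the iteration $x^k\to x^{k+1}$.

\begin{lemma}[Total gain]\label{lem:gain}
For $N\le\bar N$, we have $\sum_{k=0}^{N-1}a_k\lesssim1+\Delta+\sqrt{N\Delta}$.
\end{lemma}
\begin{proof}
For $c\in\mathcal C$, consider the potential
\[
\Phi_c(z):=F(z)+\tfrac12\ip{\nabla F(z)}{c-z},\qquad\text{for which}\qquad2\nabla\Phi_c(z)=\nabla F(z)+\nabla^2F(z)(c-z).
\]
By \eqref{eq:H}, the last vector differs from $\nabla F(c)$ by at most $\sigma_c(z)^2$. Since $\|\nabla F(c)\|\le\rho(c)^2$, we get
\begin{equation}\label{eq:Phi}
\|\nabla\Phi_c(z)\|\le\sigma_c(z)^2 .
\end{equation}
In one iteration, moving the point and then changing the center give
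\begin{align*}
\Phi_c(x^+)-\Phi_c(x)&\le\sigma^2\|p\|\lesssim\sqrt\delta,\\
\Phi_{c^+}(x^+)-\Phi_c(x^+)&=\tfrac12\ip{G^+}{c^+-c}\le-\tfrac a2+R^2/K .
\end{align*}
We sum these inequalities, noting that $\sum_k\sqrt{\delta_k}\le\sqrt{N\Delta}$ and $NR^2/K\le1$. It remains to show that $|\Phi_c(x)-F^*|\lesssim1+\Delta$ whenever $c$ is active at one of the iterates $x\in\{x^0,\dots,x^N\}$.

Let $t:=(1+\Delta)^{1/3}$. As in Ekeland's principle, let $z$ minimize the coercive function $F+t^2\|\cdot-x\|$. Then $\|\nabla F(z)\|\le t^2$ and $t^2\|z-x\|\le\Delta$. Hence $\rho(z)\le t$, $\|z-x\|\le t$ and $z\in B$. Lemma~\ref{lem:centers}(ii) gives $\sigma_c(x)\le8t$, so $\sigma_c(x)^3\lesssim1+\Delta$.

Integrating \eqref{eq:Phi} from $c$ to $x$ gives the lower bound
\[
\Phi_c(x)\ge F(c)-\sigma_c(x)^3\ge F^*-\sigma_c(x)^3.
\]
For the upper bound, put $v:=x-c$, so that $\nab^{\phantom{2}}\!\!\!\!$ the gradient formula for $\Phi_c$ reads $\nabla^2F(x)v=\nabla F(x)-2\nabla\Phi_c(x)$. Taylor's formula and \eqref{eq:Phi} give
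\[
F^*\le F(x+v)\le F(x)+\tfrac32\ip{\nabla F(x)}v+\tfrac32\sigma_c(x)^3 .
\]
Thus $\Phi_c(x)=F(x)-\frac12\ip{\nabla F(x)}v\le F^*+\frac43\Delta+\frac12\sigma_c(x)^3$.
\end{proof}

Call an iteration \emph{quiet} if $a\le1$ and $\delta\le\eta$, where $\eta$ is the constant in the next lemma.

\begin{lemma}[Two quiet iterations]\label{lem:quiet}
There are absolute constants $\eta\in(0,1]$ and $C_0\ge1$ such that $\|\nabla F(x^k)\|\le C_0$ whenever the iterations $x^{k-1}\to x^k$ and $x^k\to x^{k+1}$ are both quiet.
\end{lemma}
\begin{proof}
Consider first a single quiet iteration. By \eqref{eq:dec}, $\|p\|\le1$. Let $\Pi$ be the spectral projector of $H_c$ onto its negative eigenvalues, and put $z:=x^+-\Pi p\in B$. Then $H_c(z-x^+)=H_c^-p$, and $\|\nabla^2F-H_c\|\le2\sigma$ on $[x^+,z]$. By \eqref{eq:one},
\[
\|\nabla F(z)\|\le\|G^++H_c^-p\|+2\sigma\lesssim\sigma+\sigma^2\sqrt\eta .
\]
Since $c$ is active at $x^+$, Lemma~\ref{lem:centers}(ii) gives
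\[
\sigma\le\sigma_c(x^+)+1\le4\rho(z)+5\lesssim\sqrt\sigma+\eta^{1/4}\sigma .
\]
Fix $\eta$ small enough to absorb the last term. Then $\sigma\lesssim1$. Using \eqref{eq:one} again, together with $\|G^+-G-H_cp\|\le\sigma$, we obtain
\begin{equation}\label{eq:both}
\|G^++H_c^-p\|\lesssim1,\qquad\|G+H_c^+p\|\lesssim1 .
\end{equation}

Now take two consecutive quiet iterations, with centers $c,c'$ and steps $p,p'$. Write $g:=\nabla F(x^k)$, $H:=H_c$ and $H':=H_{c'}$. Both centers lie within distance $\lesssim1$ of $x^k$, so $\|H-H'\|\le\kappa$ for an absolute constant $\kappa>0$. By \eqref{eq:both},
\[
\|g+H^-p\|\lesssim1,\qquad\|g+(H')^+p'\|\lesssim1 .
\]
Let $P$ be the spectral projector of $H$ onto $(-\infty,-2\kappa]$, and let $P'$ be that of $H'$ onto $[0,\infty)$. Since $\|(I-P)H^-\|\le2\kappa$ and $(I-P')(H')^+=0$, both $(I-P)g$ and $(I-P')g$ have norm $\lesssim1$.

We also have $\|PP'\|\le\frac12$, an instance of the Davis--Kahan bound \cite{DK70}. Indeed, $e^{tH}PP'e^{-tH'}$ tends to $0$ as $t\to\infty$, and its derivative $e^{tH}P(H-H')P'e^{-tH'}$ has norm at most $\kappa e^{-2\kappa t}$. Therefore
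\[
\|g\|\le\|(I-P)g\|+\|P(I-P')g\|+\tfrac12\|g\|,
\]
which gives $\|g\|\lesssim1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upperproof}
\begin{proof}
By Lemma~\ref{lem:gain}, among the first $N\le\bar N$ iterations, the number that are not quiet is at most
\[
\sum_{k<N}a_k+\frac1\eta\sum_{k<N}\delta_k\lesssim1+\Delta+\sqrt{N\Delta}.
\]
The implied constant does not depend on $\bar N$. For a large absolute constant $C_1$ and $N:=\lceil C_1(1+\Delta)\rceil$, this number is smaller than $(N-1)/2$. The choice $\bar N:=\lceil C_1\bar\Delta\rceil$ ensures $N\le\bar N$ for all $x^0\in X$. Two consecutive iterations are then quiet, and Lemma~\ref{lem:quiet} gives $\|\nabla F(x^k)\|\le C_0$ for some $k<N$.

To return to the original function, take $r:=r_{\eps/C_0}\ge r_\eps/C_0$. The gradient bound becomes $C_0r\omega(r)=\eps$. The rescaled gap is the original gap divided by $r^2\omega(r)\ge\eps r_\eps/C_0^2$. This is the claimed bound.
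\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $T\ge1$, define $F_0:\R\to\R$ by
\[
F_0(0)=0,\qquad F_0'(y)=-(2+\sin y)\,\chi(y-T).
\]
This function is nonincreasing and bounded below by $-3(T+1)$, and $|F_0'|\ge1$ on $(-\infty,T]$.

Consider any split of $x\mapsto F_0(x_1)$ on $\R^d$, and an iteration from a point with $x_1<T$. Suppose that $\ell:=\min\{x_1^+,T\}-x_1\ge8\pi$. Proposition~\ref{prop:step}(ii), after a change of variable, gives a number $\gamma$ with
\[
\delta\ge\int_0^\ell\min\{y,\ell-y\}\,|\cos(x_1+y)+\gamma|\,dy .
\]
The interval $[\ell/4,3\ell/4]$ contains at least $\ell/(8\pi)$ full periods. Over each of them, the integral of $|\cos(\cdot)+\gamma|$ is at least $4$. Thus $\delta\ge\ell^2/(8\pi)$. Since also $\delta\le3(\ell+1)$, we get $\ell\le80$. Hence every run from $0$ needs at least $T/80$ iterations to reach $x_1\ge T$.

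The second and third derivatives of $F_0$ are bounded uniformly in $T$. So there is an absolute constant $\kappa\in(0,1]$ with $\kappa|F_0''(y)-F_0''(y')|\le\min\{1,|y-y'|\}$. Set
\[
r:=r_{2\eps/\kappa}\lesssim r_\eps,\qquad T:=\frac D{6\eps r}-1,\qquad F(x):=2\eps r\,F_0(x_1/r).
\]
The hypothesis on $D$ ensures $T\ge1$. The Hessian of $F$ has modulus at most $\omega(r)\min\{1,t/r\}\le\omega(t)$, and $F(0)-F^*\le D$. Finally, $\|\nabla F(x)\|\ge2\eps$ whenever $x_1\le rT$. Every run from $x^0=0$ therefore needs at least $T/80\gtrsim D/(\eps r_\eps)$ iterations.
\end{proof}

\section{Rates for the smooth case (S)}

We now show that the kinks of \eqref{eq:split} are necessary. Say that a convex split has \emph{kinks of size at most $\beta$} if every set $\partial f_2(x)$ has diameter at most $\beta$. Differentiable splits correspond to $\beta=0$.

\begin{proposition}[Kinks are necessary]\label{prop:kinks}
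For every sufficiently small $\eps>0$, there are $F\in\mathcal C^\infty(\R^2)$ and $x^0$ with the following properties. The gap is at most $2$, and the Lipschitz constants of $\nabla F$ and $\nabla^2F$ are bounded by an absolute constant. For every convex split with kinks of size at most $\beta$, every run from $x^0$ satisfies
\[
\|\nabla F(x^k)\|\le\eps\quad\Longrightarrow\quad k\gtrsim\frac1{\eps\,(\beta+\eps^{3/4})}.
\]
In particular, the rate $\mathcal O(\eps^{-3/2})$ requires $\beta=\Omega(\sqrt\eps)$.
\end{proposition}

\begin{proof}
\textbf{The objective.} Let $\Gamma$ be the graph of a fixed smooth $2$-periodic function that equals $\sqrt{1-t^2}$ for $|t|\le0.9$. Let $x^0=(0,1)$, and fix a small absolute constant $w>0$. Within distance $3w$ of $\Gamma$, use as coordinates the signed distance $s$, positive above $\Gamma$, and the signed arc length $\tau$ from $x^0$ to the nearest point of $\Gamma$.

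The difference between $\tau$ and a suitable multiple of $x_1$ is periodic. By a cutoff, we may therefore extend $\tau$ from the tube $U:=\{|s|<w\}$ to a smooth function on $\R^2$ with bounded derivatives. For small $w$, we have $\|\nabla\tau\|>\frac12$ on $U$.

Let $W$ be smooth, periodic in $x_1$, equal to $3(s/w)^4$ on $U$, at least $3$ outside $U$, and constant far from $\Gamma$. Let $\zeta:\R\to[-2,2]$ be smooth and nondecreasing, with $\zeta(t)=t$ on $[-1,1]$. Define
\[
F:=W-\zeta(2\eps\tau).
\]
Then $F(x^0)=0$, $F\ge-2$, and the stated derivative bounds hold.

By Proposition~\ref{prop:step}(i), $F$ is nonincreasing along the polygonal path through the iterates. This path stays in $\{F\le0\}\subset U\cap\{\tau\ge0\}$. Since $\nabla s\perp\nabla\tau$ on $U$, the gradient norm along the path exceeds $\eps$ as long as $\tau\le1/(2\eps)$.

\medskip\noindent\textbf{Passages through circular arcs.} Let $\tau_j:=\tau(2j,1)$. In the disjoint sectors $S_j:=U\cap\{|\tau-\tau_j|\le1\}$, the pair $(1+s,\tau-\tau_j)$ gives polar coordinates around $(2j,0)$. Before reaching gradient norm $\eps$, the path crosses $\gtrsim1/\eps$ sectors on which $F=W-2\eps\tau$.

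For such a sector, let $x^m$ be the first iterate with $\tau\ge\tau_j+\frac12$, and let $x^i$ be the last earlier one with $\tau\le\tau_j-\frac12$. For small $w$, any segment in $S_j$ changes $\tau$ by at most $\frac1{10}$. The passage from $x^i$ to $x^m$ thus stays in $U\cap\{|\tau-\tau_j|\le0.6\}$, and different passages use different iterations.

As the total decrease is at most $2$, at least half of the passages have $F(x^i)-F(x^m)\lesssim\eps$. Along each of these, $W=F+2\eps\tau$ varies by $\lesssim\eps$. It suffices to prove that each has $m-i\gtrsim1/(\beta+\eps^{3/4})$.

\medskip\noindent\textbf{Length of a passage.} Let $g_2^k$ be the subgradient selected at $x^k$, and put
\[
D_k(z):=f_2(z)-f_2(x^k)-\ip{g_2^k}{z-x^k}\ge0.
\]
For small $w$, the midpoint $\bar x$ of $[x^i,x^m]$ lies outside $U$, so $F(\bar x)\ge1$. Convexity of $f_1$ then gives $f_2(x^i)+f_2(x^m)-2f_2(\bar x)\ge2$. Consequently $D_i(x^m)\ge2$ and $D_m(x^i)\ge2$.

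Summing the three-point identity \cite{CT93} yields
\[
D_i(z)-D_m(z)=\sum_{k=i+1}^m\ip{g_2^{k-1}-g_2^k}{x^k-z}+\sum_{k=i+1}^mD_{k-1}(x^k).
\]
The last sum is nonnegative and $\lesssim\eps$ by Proposition~\ref{prop:step}(i). Both $g_2^{k-1}-\nabla F(x^k)$ and $g_2^k$ belong to $\partial f_2(x^k)$, so $\|g_2^{k-1}-g_2^k-\nabla W(x^k)\|\lesssim\beta+\eps$. Taking $z=x^i$ and $z=x^m$ gives, for an absolute constant $C$,
\begin{align}
2&\le\sum_{k=i+1}^m\ip{\nabla W(x^k)}{x^i-x^k}+C(m-i)(\beta+\eps),\label{eq:out}\\
2&\le\sum_{k=i+1}^m\ip{\nabla W(x^k)}{x^k-x^m}+C(m-i)(\beta+\eps).\label{eq:in}
\end{align}
Write $s_k:=s(x^k)$. Convexity of the norm gives $\ip{\nabla s(x^k)}{z-x^k}\le s(z)-s_k$ for $z\in S_j$. There are three cases.
\begin{itemize}
\item If all $s_k\ge0$, each summand in \eqref{eq:out} is at most $12w^{-4}s_k^3(s_i-s_k)\le W(x^i)-W(x^k)\lesssim\eps$.
\item If all $s_k\le0$, each summand in \eqref{eq:in} is at most $12w^{-4}|s_k|^3(|s_k|-|s_m|)\le4|W(x^k)-W(x^m)|\lesssim\eps$.
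\item Otherwise the passage meets $\Gamma$. Then $W\lesssim\eps$ along it, so $\|\nabla W(x^k)\|\lesssim\eps^{3/4}$.
\end{itemize}
In every case $1\lesssim(m-i)(\beta+\eps^{3/4})$, as required.
\end{proof}

\begin{remark}
The selection of subgradients also matters. The proof uses $\beta$ only to bound $\|g_2^{k-1}-\nabla F(x^k)-g_2^k\|$. The choice $g_2^k=g_2^{k-1}-\nabla F(x^k)$ is always admissible, and it makes the bound hold with $\beta=0$ for every convex split. Theorem~\ref{thm:upper} therefore cannot hold for arbitrary selections.
\end{remark}

\section{Conclusion}

We determined the worst-case complexity of DCA on smooth objectives when the split is chosen optimally. It is $\Theta(\Delta/(\eps r_\eps))$ in every dimension and for every concave modulus of the Hessian. For a Lipschitz Hessian, one fixed split gives DCA the rate $\eps^{-3/2}$ of cubically regularized Newton.

The optimal order is attained with two convex terms, and allowing a hypoconvex term does not improve it. For convex splits, the gain requires both kinks and a suitable choice of subgradients at them.

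Two questions remain open. One is whether a single split can attain the optimal rate for all accuracies at once. The other is which structured objectives admit a fast split that can also be evaluated efficiently.

\begin{thebibliography}{99}\small
\bibitem{PL97} T. Pham Dinh and H. A. Le Thi, ``Convex analysis approach to d.c. programming: theory, algorithms and applications,'' \emph{Acta Math. Vietnam.}, vol. 22, 1997.
\bibitem{LP24} H. A. Le Thi and T. Pham Dinh, ``Open issues and recent advances in DC programming and DCA,'' \emph{J. Global Optim.}, vol. 88, 2024.
\bibitem{BL04} I. M. Bomze and M. Locatelli, ``Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches,'' \emph{Comput. Optim. Appl.}, vol. 28, 2004.
\bibitem{AH18} A. A. Ahmadi and G. Hall, ``DC decomposition of nonconvex polynomials with algebraic techniques,'' \emph{Math. Program.}, vol. 169, 2018.
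\bibitem{Niu26} Y.-S. Niu, ``Continuous-time dynamics of the difference-of-convex algorithm,'' arXiv:2604.06926, 2026.
\bibitem{AKZ24} H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, ``On the rate of convergence of the difference-of-convex algorithm (DCA),'' \emph{J. Optim. Theory Appl.}, vol. 202, 2024.
\bibitem{RPG24} T. Rotaru, P. Patrinos and F. Glineur, ``Improved convergence rates for the Difference-of-Convex algorithm,'' arXiv:2403.16864, 2024.
\bibitem{RPG25} T. Rotaru, P. Patrinos and F. Glineur, ``Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent,'' \emph{Proc. Mach. Learn. Res.}, vol. 258, 2025.
\bibitem{GT26} S. Gratton and Ph. L. Toint, ``Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof,'' arXiv:2601.15970, 2026.
\bibitem{An26} Nguyen Thai An, ``Secant acceleration of DC iterations,'' arXiv:2612.00895, 2026.
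\bibitem{NP06} Yu. Nesterov and B. T. Polyak, ``Cubic regularization of Newton method and its global performance,'' \emph{Math. Program.}, vol. 108, 2006.
\bibitem{CDHS20} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{PRA17} J.-S. Pang, M. Razaviyayn and A. Alvarado, ``Computing B-stationary points of nonsmooth DC programs,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
\bibitem{GN17} G. N. Grapiglia and Yu. Nesterov, ``Regularized Newton methods for minimizing functions with H\"older continuous Hessians,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{Mis23} K. Mishchenko, ``Regularized Newton method with global $\mathcal O(1/k^2)$ convergence,'' \emph{SIAM J. Optim.}, vol. 33, 2023.
\bibitem{DN24} N. Doikov and Yu. Nesterov, ``Gradient regularization of Newton method with Bregman distances,'' \emph{Math. Program.}, vol. 204, 2024.
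\bibitem{ES86} H. Edelsbrunner and R. Seidel, ``Voronoi diagrams and arrangements,'' \emph{Discrete Comput. Geom.}, vol. 1, 1986.
\bibitem{DK70} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol. 7, 1970.
\bibitem{CT93} G. Chen and M. Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol. 3, 1993.
\end{thebibliography}

\end{document}
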